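# Minimal Models for Strategic Abilities under Imperfect Information, with an Application to the Complexity of Bisimilarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belardinelli, Condurache, Dima, Jamroga and Knapik introduced a bisimulation that preserves the ATL\* abilities of a coalition with imperfect information and imperfect recall. We ask whether a finite game structure has a best reduction under this bisimulation. Although merging bisimilar states is unsound, the answer is positive. Every finite pointed structure has a *core*, two structures are bisimilar iff their cores are isomorphic, and the core describes all bisimilar structures with the fewest states. For explicitly given structures, such a reduction is computable in polynomial time for a one-agent coalition, while state minimisation is $\Pi_2^P$-complete for two or more agents. Saving states may cost actions: starting from $n$ states and two actions, fewer than $4n$ actions suffice for a coalition of two, but the worst case for a coalition of three is $2^{\Theta(\sqrt n)}$. Finally, bisimilarity, which was suspected to be $\Sigma_5^P$-complete, is graph-isomorphism complete for one agent. In general it is $\Pi_2^P$-hard, lies in $\Sigma_3^P$, and is polynomial-time Turing equivalent to isomorphism of existentially quantified Boolean formulas. Unless the polynomial hierarchy collapses, it is many-one complete for no $\Sigma_k^P$ or $\Pi_k^P$.

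## 1. Introduction

Alternating-time temporal logic [2] expresses what coalitions of agents can enforce. Its model checking problem is expensive when agents have imperfect information, so one would like to replace the model by a smaller equivalent one first. For memoryless uniform strategies, Belardinelli et al. [1] provide a notion of *$A$-bisimulation* for this purpose. It preserves the formulas of ATL\* that speak about coalition $A$.

In [1], both the smaller model and the bisimulation are supplied by the user. Checking bisimilarity is shown there to be NP-hard and in $\Sigma_5^P$, and the upper bound is suspected to be tight. This leaves a more basic question. *Is there a best reduction at all, and how would one find it?*

For transition systems, one takes the quotient by the largest bisimulation. That fails here. An $A$-bisimulation must match strategies simultaneously on a whole common knowledge neighbourhood, so a union of $A$-bisimulations need not be one, and merging two bisimilar states may change what the coalition can do.

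In this paper we show that a best reduction exists nevertheless. The *reflexive* bisimulations of a finite structure have a largest element, which partition refinement computes. After factoring it out and discarding the neighbourhoods that undominated strategies never reach, every bisimulation between the initial states becomes an isomorphism.

### 1.1. Structure of the Paper and Technical Contributions

Section 2 fixes the setting. Section 3 constructs the core, proves that it characterises bisimilarity (Theorem 9), and derives the existence and uniqueness of state-minimal models (Theorem 11). Section 4 bounds the number of actions that these models need. Section 5 treats computational complexity, and Section 6 concludes.

The table summarises the quantitative results for explicitly given structures with $n$ states and $m$ actions.

| Information within $A$ | Actions sufficient for a state-minimal model | State minimisation | Bisimilarity |
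|---|---|---|---|
| shared (e.g., one agent) | $m$ | in P | graph-isomorphism complete |
| hierarchical | $m$ | coNP-complete | coNP-hard, in $\Sigma_2^P$ |
| arbitrary, two agents | $m^{\lceil\log_2 n\rceil+1}$ | $\Pi_2^P$-complete | $\Pi_2^P$-hard, in $\Sigma_3^P$ |
| arbitrary | $m^{\sqrt n}$ | $\Pi_2^P$-complete | $\Pi_2^P$-hard, in $\Sigma_3^P$ |

The exponent $\sqrt n$ is optimal up to a constant factor, already for three agents and $m=2$. The gaps in the last column cannot be closed by a completeness result for any $\Sigma_k^P$ or $\Pi_k^P$, unless the polynomial hierarchy collapses (Theorem 20).

### 1.2. Related Work

**Bisimulations for ATL.** Alternating bisimulations for perfect information originate in [3]. Other relations for imperfect information are studied in [4, 5], and the perfect-recall version in [4] is undecidable. The tool STV supports bisimulation checking [6]. We know of no earlier study of minimal models for the relation of [1], and of no improvement on its complexity bounds.

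**Minimisation.** Partition refinement for ordinary bisimilarity is classical [7]. Canonical minimal systems are known for simulation equivalence [8] and for alternating simulation equivalence with perfect information [9]. Weak equivalences are considered in [10]. We borrow from these works the idea of removing dominated choices. Dominance between partial uniform strategies has been used for synthesis in [11]. Uniformity does not arise in [7–10], where the equivalence is itself the relation by which one takes the quotient.

**Isomorphism problems.** Isomorphism of Boolean functions is studied in [12, 13]. Agrawal and Thierauf [13] proved that formula isomorphism is not $\Sigma_2^P$-complete unless the hierarchy collapses, using a learning algorithm from [14]. Section 5.3 applies their argument, together with the known link between isomorphism and unique satisfiability (cf. [12]). Our contribution there is the connection with bisimilarity.

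## 2. The Formal Setting

We follow [1], and cite its items by their numbers in the arXiv version. All structures are finite, and $A$ is a nonempty coalition.

### 2.1. Concurrent Game Structures

**Definition 1.** A *concurrent game structure with imperfect information* (iCGS) $G$, over agents $Ag$ and atoms $AP$, consists of:

- a set $S$ of states, with a labelling $\pi:S\to2^{AP}$;
- an equivalence relation $\sim_i$ on $S$ for each agent $i$;
- a set $Act$ of actions, and nonempty sets $d(i,s)\subseteq Act$ of enabled actions, with $d(i,s)=d(i,s')$ whenever $s\sim_i s'$;
- a transition relation, under which a joint action has at least one successor at $s$ iff all its components are enabled at $s$.

A *pointed* iCGS is a pair $(G,q)$ with $q\in S$.

As in [1], transitions may be nondeterministic. The classes of $\sim_i$ are the *information sets* of $i$. The connected components of $\bigcup_{i\in A}\sim_i$ are the *common knowledge neighbourhoods*, or simply *neighbourhoods*. We write $C(q)$ for the one that contains $q$.

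**Strategies.** A *strategy on a neighbourhood $C$* assigns, for each $i\in A$, an enabled action to each information set of $i$ inside $C$. These strategies form the set $Str(C)$. For $r\in C$, the set $succ(r,\sigma)$ consists of the successors of $r$ under the joint actions that agree with $\sigma$ on $A$. Information sets of different agents are always treated as different objects, even when they contain the same states.

**Example 1.** In the voting model of [1, Fig. 1], a voter moves from $q_0$ to $q_1$ or $q_2$, then from $q_1$ to $q_3$ or $q_4$, and from $q_2$ to $q_5$ or $q_6$. The coalition consists of an official, whose nontrivial information sets are $\{q_1,q_2\}$ and $\{q_3,\dots,q_6\}$. In the latter she may wait, which leaves the state unchanged, or publish. Publishing leads from $q_3,q_5$ to a sink $q_7$ labelled $\mathsf{win}_1$, and from $q_4,q_6$ to a sink $q_8$ labelled $\mathsf{win}_2$.

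### 2.2. Simulations and Bisimulations

Let $G,G'$ have the same agents and atoms. A relation $R\subseteq S\times S'$ *links* neighbourhoods $C$ and $C'$ if it meets $C\times C'$.

**Definition 2** ([1, Def. 5]). $R$ is an *$A$-simulation* if the following hold.

- (a) If $rRr'$, then $\pi(r)=\pi'(r')$.
- (b) If $rRr'$, $i\in A$ and $r'\sim'_i s'$, then $sRs'$ for some $s\sim_i r$.
- (c) If $R$ links $C$ and $C'$, then each $\sigma\in Str(C)$ has a *match* $\sigma'\in Str(C')$: for all $(r,r')\in R\cap(C\times C')$ and $s'\in succ(r',\sigma')$, there is $s\in succ(r,\sigma)$ with $sRs'$.
- (d) If $r_1Rr'$ and $r_2Rr'$, then $C(r_1)=C(r_2)$.

It is an *$A$-bisimulation* if $R^{-1}$ is an $A$-simulation too. Pointed structures $(G,q)$ and $(G',q')$ are *bisimilar* if some $A$-bisimulation contains $(q,q')$.

The maps $\sigma\mapsto\sigma'$ form the strategy simulator of [1]. By [1, Thm. 8], bisimilar states satisfy the same ATL\* formulas whose only coalition is $A$, in both the objective and the subjective memoryless semantics. Our proofs do not use the logic. From now on we omit the prefix "$A$-".

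**Lemma 3.** If a bisimulation links $C$ and $C'$, then it relates every state of either neighbourhood to some state of the other. Linking is one-to-one. Identities, converses and compositions of bisimulations are bisimulations.

*Proof.* For the first claim, apply (b), for $R$ and for $R^{-1}$, along paths of indistinguishability. If $C_1$ and $C_2$ are both linked to $C'$, then any state of $C'$ is related to a state of each, so $C_1=C_2$ by (d). The other direction is symmetric.

Identities and converses are immediate. A composition clearly satisfies (a) and (b), and it satisfies (d) because linking is one-to-one. If it links $C$ to $C''$, it does so through a unique intermediate neighbourhood, and composing the two matches gives (c). ∎

**Example 2.** Unions of bisimulations need not be bisimulations. Consider the one-agent structure $G_5$ of [1, Fig. 6], in which $q_0\sim q_1$. Action $L$ leads from $q_0$ to a winning sink and from $q_1$ to a losing sink. The only other action does the opposite. The identity is a bisimulation, and so is the map exchanging $q_0$ and $q_1$, with the actions exchanged as well. In their union, $L$ has no match, since a match would have to both win and lose at $q_0$.

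## 3. Cores and Minimal Models

In this section we identify the states that can safely be merged. We then show that what remains determines the structure up to bisimilarity.

### 3.1. Stable Equivalences

Let $E_0$ relate the states that have the same label and the same neighbourhood. An equivalence relation $E\subseteq E_0$ is called *admissible*. The *$E$-profile* of $\sigma\in Str(C)$ is the map
$$p^E_\sigma(r)=\{[s]_E : s\in succ(r,\sigma)\},\qquad r\in C.$$
Profiles are ordered by pointwise inclusion. A strategy is *$E$-undominated* if its profile is minimal among those of $Str(C)$. By finiteness, each $\sigma$ has an $E$-undominated strategy $\tau$ *below* it, meaning that $p^E_\tau\le p^E_\sigma$.

**Definition 4.** For admissible $E$, let $\Phi(E)$ consist of the pairs $(r,s)\in E$ such that:

- (S1) for every $i\in A$, the information sets of $i$ at $r$ and at $s$ meet the same $E$-classes;
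- (S2) $p^E_\sigma(r)=p^E_\sigma(s)$ for every $E$-undominated $\sigma\in Str(C(r))$.

We call $E$ *stable* if $\Phi(E)=E$.

Clearly $\Phi(E)$ is admissible. Although the set of undominated strategies changes with $E$, the operator $\Phi$ is monotone.

**Lemma 5.** Let $E\subseteq F$ be admissible. For every $F$-undominated $\sigma$ there is an $E$-undominated $\tau$ with $p^F_\tau=p^F_\sigma$. Moreover, $\Phi(E)\subseteq\Phi(F)$.

*Proof.* Take an $E$-undominated $\tau$ with $p^E_\tau\le p^E_\sigma$. Passing to $F$-classes gives $p^F_\tau\le p^F_\sigma$, and minimality gives equality. Hence (S2) for $E$ implies (S2) for $F$. The same implication for (S1) is immediate. ∎

Thus the decreasing sequence $E_0,\Phi(E_0),\Phi^2(E_0),\dots$ reaches the largest stable equivalence within $|S|$ steps. We denote it by $\approx$. When no equivalence is specified, classes $[r]$, profiles $p_\sigma$ and dominance refer to $\approx$.

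**Lemma 6.** An equivalence relation $E$ on $S$ is a bisimulation from $G$ to $G$ iff it is admissible and stable.

*Proof.* Let $E$ be admissible and stable. Admissibility gives (a) and (d), and (S1) gives (b). Match $\sigma$ by an $E$-undominated $\tau$ below it. If $rEs$, then $p^E_\tau(s)=p^E_\tau(r)\subseteq p^E_\sigma(r)$, which is (c). Since $E$ is symmetric, it is a bisimulation.

Conversely, let $E$ be a bisimulation. Conditions (a) and (d), with reflexivity, give admissibility, and (b) gives (S1). Let $\sigma$ be $E$-undominated, with match $\tau$. Then $p^E_\tau(s)\subseteq p^E_\sigma(r)$ whenever $rEs$. Taking $r=s$ shows that $p^E_\tau\le p^E_\sigma$, so these profiles are equal. Hence $p^E_\sigma(s)\subseteq p^E_\sigma(r)$ whenever $rEs$, and symmetry gives (S2). ∎

**Proposition 7.** Let $R$ be a bisimulation from $G$ to $G'$, with $rRr'$ and $sRs'$. Then $r\approx s$ iff $r'\approx's'$.

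*Proof.* Write $;$ for composition of relations. By Lemmas 3 and 6, $B=R\,;\approx';R^{-1}$ is a bisimulation from $G$ to $G$. It is symmetric, and it is reflexive on the domain $D$ of $R$, which is a union of neighbourhoods. Its powers therefore increase, and $B^{|S|}$ is both a bisimulation and an equivalence on $D$.

Extend $B^{|S|}$ by the identity outside $D$, matching each strategy there by itself. The result is a bisimulation and an equivalence on $S$. By Lemma 6 it is contained in $\approx$. If $r'\approx's'$, then $rBs$, and so $r\approx s$. The converse is symmetric. ∎

### 3.2. Isomorphism Theorem

Draw an edge from neighbourhood $C$ to neighbourhood $D$ if $succ(r,\sigma)$ meets $D$ for some $r\in C$ and some undominated $\sigma\in Str(C)$. In a pointed structure $(G,q)$, the neighbourhoods reachable from $C(q)$, including $C(q)$ itself, are *live*.

**Definition 8.** The *core* of $(G,q)$ consists of:

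- the set $V$ of $\approx$-classes in live neighbourhoods, with their labels and the root $[q]$;
- for each $i\in A$, the relation $x\sim_i y$ that holds if some information set of $i$ meets both $x$ and $y$;
- for each live $C$, the set $M_C$ of maps $[r]\mapsto p_\sigma(r)$, where $\sigma\in Str(C)$ is undominated.

An *isomorphism* of cores is a bijection $V\to V'$ that preserves all these data.

By (S1), each $\sim_i$ is an equivalence on $V$. The connected components of their union are the sets $C/{\approx}$. By (S2) and the definition of liveness, $M_C$ is an antichain of well-defined maps $C/{\approx}\to2^V$. Choosing an undominated strategy below $\sigma$ gives, for live $C$:

$$\text{for each }\sigma\in Str(C)\text{ there is }P\in M_C\text{ with }P([r])\subseteq p_\sigma(r)\text{ for all }r\in C.\tag{$*$}$$

**Theorem 9.** Two finite pointed iCGS are bisimilar iff their cores are isomorphic.

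*Proof.* Given an isomorphism $h$, relate $r$ to $r'$ when $h([r])=[r']$. Conditions (a) and (d) are immediate, and (b) follows from (S1). To match $\sigma$, take $P$ as in $(*)$ and choose a strategy whose profile is the image of $P$ under $h$. The converse relation is handled in the same way.

Now let $R$ be a bisimulation with $qRq'$. Replace it by the bisimulation $\approx;R\,;\approx'$, and let $D,D'$ be its domain and range. By Proposition 7 there is a bijection $h:D/{\approx}\to D'/{\approx'}$ such that $rRr'$ iff $h([r])=[r']$. By (a) and (b), $h$ and $h^{-1}$ preserve labels and the relations induced by the $\sim_i$.

Let $C,C'$ be linked, and let $\sigma\in Str(C)$ be undominated. Choose an undominated $\tau'$ below a match of $\sigma$, and let $\tau\in Str(C)$ match $\tau'$. For all related $r\in C$ and $r'\in C'$, condition (c) gives $p_{\tau'}(r')\subseteq D'/{\approx'}$ and
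$$p_\tau(r)\subseteq h^{-1}\big(p_{\tau'}(r')\big)\subseteq p_\sigma(r).$$
Every $r\in C$ is related to some $r'$, so $p_\tau\le p_\sigma$. Since $\sigma$ is undominated, both inclusions are equalities.

It follows that all successors under $\sigma$ lie in $D$, and that $h$ carries the profile of $\sigma$ to an undominated profile on $C'$. The symmetric statement holds for $h^{-1}$. By induction along the edges between neighbourhoods, starting from $C(q)$ and $C'(q')$, the map $h$ restricts to a bijection $V\to V'$. It carries each $M_C$ onto $M_{C'}$, so it is an isomorphism of cores. ∎

### 3.3. Realising the Core

The core records outcomes but no actions. To turn it into an iCGS, we must provide actions that achieve the profiles in $M_C$ and create no new abilities.

A *type* of agent $i$ is a $\sim_i$-class $u\subseteq V$. Its *copies* are the information sets of $i$ in $G$ that meet a member of $u$. By (S1), each copy meets every class in $u$ and no other class.

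A class $x\in C/{\approx}$ is *constant* if $P(x)$ is the same for all $P\in M_C$. A *selection* consists of a set $X\subseteq V$ containing all nonconstant classes, and a representative $r_x\in x$ for each $x\in X$. A copy is *selected* if it contains a representative. The selection has *width at most $w$* if no type has more than $w$ selected copies.

**Proposition 10.** Suppose that $G$ has $m$ actions and a selection of width at most $w$, where $w\ge1$. Then $(G,q)$ is bisimilar to a pointed iCGS with state set $V$ and at most $m^w$ actions.

*Proof.* Take the root, the labels and the relations $\sim_i$, $i\in A$, from the core. Agents outside $A$ have one action and perfect information. An action of $i\in A$ on a type $u$ is a tuple giving one enabled action for each selected copy of $u$. Action names can be reused across types, so $m^w$ names suffice.

At $x\in X$, a joint action determines the actions of $A$ at $r_x$. Let its successors be the classes in $V$ that contain a successor of $r_x$ under those actions. At $x\notin X$, let the successors always be the common value $P(x)$.

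The strategies of the new structure on $C/{\approx}$ are exactly the restrictions $\hat\sigma$ of strategies $\sigma\in Str(C)$ to the selected copies. If $\tau$ is undominated and below $\sigma$, then for all $r\in C$,
$$succ([r],\hat\tau)=p_\tau(r)\subseteq succ([r],\hat\sigma).$$
In particular, all successor sets are nonempty. The relation $\{(r,[r]):[r]\in V\}$ and its converse satisfy (a), (b) and (d). For (c), match $\sigma$ by $\hat\tau$ in one direction, and $\hat\sigma$ by $\tau$ in the other. ∎

A *state-minimal model* of $(G,q)$ is a bisimilar pointed iCGS with as few states as possible.

**Theorem 11.** The state-minimal models of a finite pointed iCGS have exactly $|V|$ states. Up to renaming states, they all have the same root, labels, relations $\sim_i$ for $i\in A$, and pointwise minimal maps $succ(\cdot,\sigma)$ on each neighbourhood.

*Proof.* Proposition 10, with any selection, gives a bisimilar structure with $|V|$ states. By Theorem 9, every bisimilar structure has a core with $|V|$ classes, so it has at least $|V|$ states. If it has exactly $|V|$, then its relation $\approx$ is the identity and all its neighbourhoods are live. The listed data then constitute its core. ∎

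### 3.4. Discussion

In Example 2, condition (S2) separates $q_0$ from $q_1$. The structure is therefore state-minimal, even though these two states are bisimilar.

In Example 1, refinement ends with the classes
$$\{q_0\},\ \{q_1,q_2\},\ \{q_3,q_5\},\ \{q_4,q_6\},\ \{q_7\},\ \{q_8\},$$
all of them live. This gives the six-state model of [1, Fig. 2(a)] and proves it optimal. In particular, the five-state model of [1, Fig. 2(b)] is not bisimilar to it, contrary to [1, Example 3].

Condition (d) limits every reduction, since it forbids merging different neighbourhoods. This affects the ThreeBallot study in [1, Sect. 5.3]. The relation given there between $G_{lex}$ and $G_{count}$ identifies bulletin boards with equal vote counts. The attacker can distinguish these boards in $G_{lex}$, so the relation violates (d), and transferring properties along it needs a separate argument.

## 4. The Number of Actions

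In Proposition 10, one information set may have to do the work of many copies. We now bound the cost. Throughout, $G$ has $n\ge2$ states and $m$ actions. Information is *hierarchical* if the relations $\sim_i$, $i\in A$, form a chain under inclusion, and *shared* if they coincide.

The following lemma is specific to two agents. Call a type *heavy* if it has at least $t=\lceil\log_2n\rceil+2$ copies, and *light* otherwise.

**Lemma 12.** Let $A=\{1,2\}$. If both types containing $x\in V$ are heavy, then $x$ is constant.

*Proof.* Let $x\subseteq C$, and suppose that $P,Q\in M_C$ satisfy $P(x)\not\subseteq Q(x)$. Let $T$ agree with $P$, except that $T(x)=P(x)\cap Q(x)$. A strategy $\sigma$ *serves* a state $r$ if $p_\sigma(r)\subseteq T([r])$. A set of classes is *feasible* if some strategy serves at least one state in each of them. By $(*)$, some strategy then serves all their states.

Since $T<P$, the set $C/{\approx}$ is infeasible. Let $N$ be a minimal infeasible subset. It contains $x$, because a strategy with profile $P$ serves all states outside $x$.

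Call two states *apart* if both agents distinguish them. The states of $x$ are the edges of a bipartite multigraph on the copies of its two types. This graph has no isolated vertex and at least two vertices on each side. It therefore has two disjoint edges, that is, two states $r_1,r_2\in x$ that are apart. Follow a strategy for $P$ at $r_1$ and a strategy for $Q$ at $r_2$. By $(*)$, some $P'\in M_C$ has $P'(x)\subseteq P(x)\cap Q(x)$. So $\{x\}$ is feasible, and $N$ contains a class $y\ne x$.

Choose $s\in y$ that agent 1 distinguishes from both $r_1$ and $r_2$. If $y\sim_1x$, take $s$ in a third copy of their common type; otherwise any $s$ will do. Agent 2 confuses $s$ with at most one of $r_1,r_2$. Hence $s$ is apart from one of them, which we call $r$.

Colour the two information sets of $r$ red. Colour those of $s$, and all copies of light types, blue. Colour the remaining information sets in $C$ independently and uniformly at random. A state is *monochromatic* if its two information sets have the same colour.

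A class with two light types has a monochromatic state. If a class has a heavy type, it has a state in each of at least $t-2$ randomly coloured copies of that type. Conditional on the other agent's colours, these states are monochromatic independently, each with probability $1/2$. So the class has no monochromatic state with probability at most $2^{-(t-2)}\le1/n$. As $|N\setminus\{x,y\}|<n$, some colouring gives every class of $N$ a monochromatic state.

Fix such a colouring and one such state per class, using $r$ for $x$ and $s$ for $y$. Their colours split $N$ into two proper subsets. Both are feasible, so for each subset some strategy serves all its states. Play the strategy for the red subset on red information sets, and the other strategy on blue ones. This serves a state of every class in $N$, a contradiction. ∎

**Theorem 13.** $(G,q)$ has a state-minimal model with at most

1. $m$ actions, if information is hierarchical;
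2. $m^{\lceil\log_2n\rceil+1}$ actions, if $|A|=2$;
3. $m^{\sqrt n}$ actions, in all cases.

*Proof.* By Proposition 10 and Theorem 11, it suffices to find selections of the corresponding widths.

(1) Order the coalition so that ${\sim_1}\subseteq\dots\subseteq{\sim_k}$. Each live neighbourhood is the only copy of its type for agent $k$. Suppose a copy $I$ of a type $u$ of agent $j+1$ has been chosen. Since $I$ meets every class in $u$, it contains a copy of each type of agent $j$ inside $u$. Choose one for each. Finally, take $r_x$ in the chosen copy of the type of agent 1 that contains $x$. Only chosen copies are selected, so the width is 1.

(2) Let $X$ be the set of nonconstant classes, and fix one copy of each heavy type. By Lemma 12, each $x\in X$ lies in at most one heavy type. If it lies in one, take $r_x$ in the fixed copy. The width is at most $t-1$.

(3) Take any selection. A type $u$ with $c$ copies has at most $\min(c,|u|)$ selected copies. Its copies are disjoint and have at least $|u|$ states each, so $c|u|\le n$. ∎

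With three agents, a majority vote can keep many copies consistent, and Lemma 12 fails.

**Theorem 14.** For every $k\ge1$ there is a pointed iCGS with $|A|=3$, two actions and $6k^2-4k+2$ states, whose state-minimal models all have $2k+2$ states and at least $2^{k/3}$ actions.

*Proof.* There are two sinks $\top,\bot$, each with its own label and recognised by every agent. The other states are the pairs $(\vec\jmath,b)$, where $b\in\{0,1\}$ and $\vec\jmath\in\{1,\dots,k\}^3$ has at least two equal coordinates. If $j$ is the repeated value, the state has label $(j,b)$. Agent $i$ observes only $j_i$, and has actions $0$ and $1$. These $2k(3k-2)$ states form one neighbourhood $C$, and any of them can be the root.

From a state labelled $(j,b)$, the sink $\top$ is always a successor. The sink $\bot$ is a successor too, unless every agent who observes $j$ there plays $b$.

Given a strategy $\sigma$, let $\beta_j$ be the majority of the three bits that the agents play on observing $j$. A state labelled $(j,b)$ avoids $\bot$ only if $b=\beta_j$. Let $\sigma_\beta$ be the strategy in which every agent plays $\beta_j$ on observing $j$. It avoids $\bot$ at exactly the states labelled $(j,\beta_j)$, for $j=1,\dots,k$, so it lies below $\sigma$. The profiles of the $2^k$ strategies $\sigma_\beta$ are pairwise incomparable. They are therefore exactly the undominated profiles.

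These profiles depend only on labels, and each information set in $C$ contains all $2k$ labels. Thus $E_0$ is stable. Both sinks are live, so the core has $2k+2$ classes, and each agent has a single type in $C/{\approx}$. By Theorem 11, a strategy on this neighbourhood in a state-minimal model is just a triple of actions. At least $2^k$ triples are needed. ∎

For $m=2$, a coalition of two therefore needs fewer than $4n$ actions, while the worst case for a coalition of three is $2^{\Theta(\sqrt n)}$.

## 5. Computational Complexity

Structures are given explicitly, with all transitions listed. Reductions are polynomial-time many-one unless stated otherwise. We say that *level* $\ell=0,1,2$ allows shared, hierarchical and arbitrary information, respectively. For inputs of level $\ell$ we consider two problems.

- $\mathrm{Min}_\ell$: given $A$, $(G,q)$ and $k$, is $(G,q)$ bisimilar to a structure with at most $k$ states?
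- $\mathrm{Bis}_\ell$: given $A$ and two pointed structures, are they bisimilar?

A *1-formula* is a propositional formula. A *2-formula* may also have a prefix of existential quantifiers. Each formula comes with a list of free variables and defines a Boolean function of them. The problem $\mathrm{Iso}_\ell$ asks whether two $\ell$-formulas define the same function up to a permutation of the free variables. Evaluating an $\ell$-formula is in $\Sigma^P_{\ell-1}$, so equivalence is in $\Pi^P_\ell$ and $\mathrm{Iso}_\ell\in\Sigma^P_{\ell+1}$.

We use the standard polynomial-time encoding of relational structures as simple graphs (cf. [15]). The elements of a structure are among the vertices of its graph, and the isomorphisms between two structures are exactly the restrictions of the isomorphisms between their graphs.

### 5.1. Upper Bounds

**Theorem 15.** With shared information, a state-minimal model is computable in polynomial time. The problem $\mathrm{Bis}_0$ is graph-isomorphism complete, even for one agent.

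*Proof.* A strategy on a neighbourhood is now a single joint action of $A$, so all strategies can be listed. We can thus iterate $\Phi$, compute the core, and carry out the construction of Theorem 13(1) in polynomial time.

Represent the profiles by additional elements and the relation $\{(P,x,y):y\in P(x)\}$. The core becomes a relational structure of polynomial size, and Theorem 9 reduces $\mathrm{Bis}_0$ to graph isomorphism.

Conversely, regard a nonempty graph as an iCGS with one agent, one action and perfect information. Add a specially labelled root, with transitions to and from every vertex. All neighbourhoods are live singletons, so the core is the graph with its added root. Theorem 9 gives hardness. ∎

**Proposition 16.** Let $\ell\in\{1,2\}$. Then $\mathrm{Min}_\ell\in\Pi^P_\ell$. Moreover, $\mathrm{Bis}_\ell$ reduces to $\mathrm{Iso}_\ell$ by a map computable in polynomial time with a $\Sigma^P_\ell$ oracle.

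*Proof.* For a neighbourhood $C$ and a map $T:C\to2^S$, consider the statement
$$\text{some }\sigma\in Str(C)\text{ has }succ(r,\sigma)\subseteq T(r)\text{ for all }r\in C.\tag{$**$}$$
It is expressed by a polynomial-size $\ell$-formula in the variables "$s\in T(r)$". For $\ell=2$, quantify over $\sigma$. For $\ell=1$, with ${\sim_1}\subseteq\dots\subseteq{\sim_k}$, use
$$\bigvee_{a_k}\ \bigwedge_{I_{k-1}\subseteq C}\ \bigvee_{a_{k-1}}\cdots\bigwedge_{I_1\subseteq I_2}\ \bigvee_{a_1}\ \bigwedge_{r\in I_1}\ succ(r,a_1,\dots,a_k)\subseteq T(r).$$
Here $I_j$ ranges over information sets of agent $j$, with $I_k=C$, and $a_j$ over the actions enabled on $I_j$. There is one innermost test for each state and each enabled joint action of $A$, so the size is polynomial.

A strategy is $E$-dominated iff $(**)$ holds for some map obtained from its profile by deleting one class at one state. This is decidable in polynomial time with a $\Sigma^P_{\ell-1}$ oracle. Hence "$(r,s)\notin\Phi(E)$" is a $\Sigma^P_\ell$ predicate. So is "some $E$-undominated strategy on $C$ has a successor in $D$". With a $\Sigma^P_\ell$ oracle, we can therefore compute $\approx$ and $V$ in polynomial time.

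*Minimisation.* By Theorem 11, it suffices to certify $|V|>k$ in $\Sigma^P_\ell$, where $k$ is now the input bound. Guess equivalences $E_0=F_0\supseteq\dots\supseteq F_n$, and certify that each pair in $F_j\setminus F_{j+1}$ lies outside $\Phi(F_j)$. By monotonicity, ${\approx}\subseteq F_n$. Next guess a set of neighbourhoods, and certify that they are reachable from $C(q)$ through $F_n$-undominated strategies. By Lemma 5, they are live. Accept if they contain more than $k$ classes of $F_n$. Acceptance implies $|V|>k$. Conversely, if $|V|>k$, the true refinement sequence and the live neighbourhoods are accepted.

*Bisimilarity.* Compute $V$ for each input. For $Z\subseteq V^2$, let $f(Z)$ say that, for every live $C$, some $P\in M_C$ has $\{(x,y):y\in P(x)\}\subseteq Z$. By $(*)$, this is a conjunction of instances of $(**)$, so it has a polynomial-size $\ell$-formula. Its minimal true sets correspond to the choices of one profile from each $M_C$. By Theorem 9, the inputs are thus bisimilar iff some bijection $V\to V'$ preserves the root, the labels and the $\sim_i$, and carries $f$ to $f'$.

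Form the relational structure on $V\sqcup V^2$ with the root, the labels, the $\sim_i$ and the two projections. Encode it as a graph $\Gamma$ with at least three vertices outside $V^2$. Take one variable per vertex, and let $g$ be true on a set $W$ of vertices iff either

- $W$ is an edge of $\Gamma$, or
- $W$ contains all vertices outside $V^2$, and $f(W\cap V^2)$ holds.

The first clause is Chang's encoding of graphs by Boolean functions (see [12]). Define $g'$ likewise. The true sets of size two are exactly the edges, so any bijection of variables carrying $g$ to $g'$ is a graph isomorphism. A graph isomorphism carries $g$ to $g'$ iff it carries $f$ to $f'$. Hence the inputs are bisimilar iff $g$ and $g'$ are isomorphic. ∎

### 5.2. Lower Bounds

We encode a Boolean function in an iCGS in such a way that the core hides the formula used to present it. The coalition outputs an assignment and tries to pass checks certifying that it is satisfying. It may also give up any single check and pass all the others for free. This option dominates every other way of failing.

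For $\ell=1$, let $f$ be in disjunctive normal form, and put $K=2$. For $\ell=2$, let $f$ be an existentially quantified conjunction of $K\ge2$ nonempty clauses. In both cases the free variables are $v_1,\dots,v_\nu$, with $\nu\ge1$.

The structure $G(f)$ has coalition $\{1,2\}$ and five kinds of states, each kind with its own label:

- a root;
- *outputs* $o_1,\dots,o_\nu$;
- *checks* $(v,c)$, for each free or bound variable $v$ and each $1\le c\le K$;
- a sink $\top$;
- a sink $\bot$.

Both agents recognise the root and each sink. The successors of the root are all the outputs. Agent 1 observes $v$ at $(v,c)$ and $v_j$ at $o_j$. Her action includes a bit, the value of the observed variable. An output leads to $\top$ or $\bot$ according to that bit. A check is either *passed*, with successor set $\{\top\}$, or *failed*, with successor set $\{\top,\bot\}$.

For $\ell=1$, agent 2 confuses all outputs and checks, so information is hierarchical. She names either a term of $f$ or a check. If she names a term, $(v,c)$ is passed unless agent 1's bit falsifies a literal on $v$ in that term. If she names a check, exactly that check fails.

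For $\ell=2$, agent 2 observes $c$ at $(v,c)$. She confuses all outputs, and has a single action there. On observing $c$, she names a literal of clause $c$. These actions, and all actions of agent 1, also carry a *tag*, which is either $\star$ or a check. The check $e=(v,c)$ is passed iff:

- the two tags are equal and differ from $e$; and
- if the tags are $\star$ and the named literal is on $v$, then agent 1's bit satisfies it.

**Lemma 17.**

1. $G(f)$ is bisimilar to a structure with fewer states iff $f$ is valid.
2. Let $f,g$ have the same level, the same $K$, and the same numbers of free and bound variables. Then $G(f)$ and $G(g)$ are bisimilar iff $f$ and $g$ are isomorphic.

*Proof.* The outputs and checks form one neighbourhood. A profile on it is described by a pair $(\alpha,F)$, where $\alpha\in\{0,1\}^\nu$ is the output and $F$ is the set of failed checks. We have $(\alpha,F)\le(\alpha',F')$ iff $\alpha=\alpha'$ and $F\subseteq F'$.

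Every $(\alpha,\{e\})$ occurs: name $e$, or use it as the tag everywhere. The profile $(\alpha,\emptyset)$ occurs iff $f(\alpha)=1$. This is clear for $\ell=1$. For $\ell=2$, passing all checks forces all tags to be equal, hence equal to $\star$, and then the named literals satisfy all clauses. Conversely, a satisfying assignment gives such a strategy. The undominated profiles are therefore
$$(\alpha,\emptyset)\ \text{ for }f(\alpha)=1,\qquad(\alpha,\{e\})\ \text{ for }f(\alpha)=0\text{ and any check }e.$$
Every $\alpha$ occurs in this list. So the outputs are singleton $\approx$-classes, and all neighbourhoods are live.

(1) If $f$ is not valid, (S2) separates all checks, and $G(f)$ is state-minimal. If $f$ is valid, merging $(v,1),\dots,(v,K)$ for each $v$ gives a nontrivial stable equivalence. Apply Theorem 11.

(2) An isomorphism from $f$ to $g$ induces a bijection of states that preserves the root, the labels, the observations and the undominated profiles. This bijection is a bisimulation: match each strategy by the counterpart of an undominated one below it. Conversely, an isomorphism of cores preserves the sinks and permutes the outputs. It carries $f$ to $g$, since the function can be read off from the undominated profiles that pass all checks. ∎

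**Theorem 18.** For $\ell\in\{1,2\}$, $\mathrm{Min}_\ell$ is $\Pi^P_\ell$-complete, and $\mathrm{Bis}_\ell$ is $\Pi^P_\ell$-hard and in $\Sigma^P_{\ell+1}$. Moreover, $\mathrm{Bis}_2$ is polynomial-time Turing equivalent to $\mathrm{Iso}_2$. All lower bounds hold for two agents.

*Proof.* The upper bounds follow from Proposition 16. Validity of formulas in the two normal forms above is $\Pi^P_\ell$-complete. Lemma 17(1) reduces it to $\mathrm{Min}_\ell$. Lemma 17(2), with a valid $g$, reduces it to $\mathrm{Bis}_\ell$.

Any two 2-formulas can be put into the required normal form with auxiliary bound variables, and padded with unused bound variables and repeated clauses. Thus $\mathrm{Iso}_2$ reduces to $\mathrm{Bis}_2$. Conversely, $\mathrm{Iso}_2$ is $\Pi^P_2$-hard, so an $\mathrm{Iso}_2$ oracle can answer both the queries in Proposition 16 and the resulting instance. ∎

### 5.3. Bisimilarity and the Polynomial Hierarchy

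We use four known facts. The first two hold relative to every oracle.

- (F1) A probabilistic polynomial-time algorithm with an NP oracle can sample uniformly from a nonempty set of NP witnesses, reporting failure with exponentially small probability [16].
- (F2) A language with a two-message private-coin interactive proof lies in AM, and hence in NP/poly [17, 18].
- (F3) One can sample in polynomial time a system of affine equations over $\mathrm{GF}(2)$ that, for any fixed nonempty $Y\subseteq\{0,1\}^\nu$, has exactly one solution in $Y$ with probability $\Omega(1/\nu)$ [19].
- (F4) If $\Pi^P_k\subseteq\Sigma^P_k/\mathrm{poly}$ for some $k\ge1$, the polynomial hierarchy collapses [20].

The next lemma is the argument of Agrawal and Thierauf [13]. We include it so that it can be checked at both levels.

**Lemma 19.** For $\ell\in\{1,2\}$, the complement of $\mathrm{Iso}_\ell$ is in $\Sigma^P_{\ell+1}/\mathrm{poly}$.

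*Proof.* Let $f_0,f_1$ have $\nu$ free variables, and let $s$ bound the bit length of all their permuted versions. A verifier with a $\Sigma^P_\ell$ oracle picks a random bit $b$ and obtains $g$ by randomly permuting the free variables of $f_b$. It then hides the syntax of $g$ by learning it, as in [14].

The verifier keeps a list of pairs $(\alpha,g(\alpha))$, initially empty. Let $W$ be the set of $\ell$-formulas of length at most $s$ that agree with the list. By (F1), relative to $\Sigma^P_{\ell-1}$, it samples $\Theta(\nu+s)$ members of $W$ and forms their majority $h$. Using the oracle, it finds the least $\alpha$ with $h(\alpha)\ne g(\alpha)$, extends the list, and repeats. If there is no such $\alpha$, it sends $h$ to the prover.

By a Chernoff bound and a union bound, with all but exponentially small probability, at each $\alpha$ at least a quarter of $W$ agrees with $h$. Each round then removes at least a quarter of $W$, while $g$ remains in it. So we may abort after $O(s)$ rounds, or when sampling fails, with total probability at most $1/10$.

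The verifier accepts if it has sent $h$ and the prover answers $b$. If the formulas are not isomorphic, $h$ determines $b$, and the prover succeeds with probability at least $9/10$. The distribution of the message depends only on $\nu$, $s$ and the function defined by $g$. So if the formulas are isomorphic, the message is independent of $b$, and the success probability is at most $1/2$. Apply (F2) relative to $\Sigma^P_\ell$. ∎

**Theorem 20.** Let $\ell\in\{1,2\}$, and suppose that the polynomial hierarchy does not collapse. Then $\mathrm{Bis}_\ell$ lies outside $\Sigma^P_\ell\cup\Pi^P_\ell$, and is hard for neither $\Sigma^P_{\ell+1}$ nor $\Pi^P_{\ell+1}$. Hence it is complete for no $\Sigma^P_k$ or $\Pi^P_k$.

*Proof.* By Theorem 18, membership in $\Sigma^P_\ell$ or hardness for $\Pi^P_{\ell+1}$ would collapse the hierarchy.

By Proposition 16 and Lemma 19, the complement of $\mathrm{Bis}_\ell$ is in $\Sigma^P_{\ell+1}/\mathrm{poly}$. Hardness for $\Sigma^P_{\ell+1}$ is thus excluded by (F4).

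Finally, suppose that $\mathrm{Bis}_\ell\in\Pi^P_\ell$. A formula has exactly one falsifying assignment iff it is isomorphic to one of the $\nu+1$ clauses
$$\neg v_1\vee\dots\vee\neg v_j\vee v_{j+1}\vee\dots\vee v_\nu,\qquad0\le j\le\nu.$$
By Lemma 17(2), this property is in $\Pi^P_\ell$ for formulas in our normal forms.

Given $f$, sample a system $H$ as in (F3), and put $f\vee\neg H$ into normal form. For $\ell=1$, use the usual translation with auxiliary variables, which preserves the number of falsifying assignments. If $f$ is valid, so is the result. Otherwise, the result has exactly one falsifying assignment with probability $\Omega(1/\nu)$. Repeating polynomially often and fixing the random bits as advice puts non-validity in $\Pi^P_\ell/\mathrm{poly}$. Hence $\Pi^P_\ell\subseteq\Sigma^P_\ell/\mathrm{poly}$, and (F4) gives a contradiction. ∎

## 6. Conclusions

Every finite pointed iCGS has a best reduction, in number of states, under the bisimulation of [1], and its core describes that reduction. For a single agent, the reduction can be computed in polynomial time from the explicit model. For a coalition of three, it may need exponentially more actions than the original. The core also shows that bisimilarity is an isomorphism problem, which rules out the suspected $\Sigma_5^P$-completeness unless the polynomial hierarchy collapses.

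**Future Work.** Our models are minimal for bisimilarity, which is strictly finer than logical equivalence [1]. We do not know whether the two-agent bound of Theorem 13 can be made polynomial in both $m$ and $n$. It also remains to implement the refinement symbolically and to evaluate it on models of voting protocols.
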